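# Polynomial Time Algorithms, Extended Formulations, and a Complexity Dichotomy for Unit Commitment with Offer Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

In many electricity markets a generator submits a nondecreasing offer curve for each period before prices are known, and the prices then determine its output. We study the scenario-based offering problem of a price-taking generator with generation limits, ramp rates, and minimum-up/-down times. The cleared quantities must form a feasible schedule in every scenario, and the number of steps in a curve is not limited. We determine the complexity of this problem for every fixed generator with rational data, positive minimum output, and symmetric ramp rates.

Two families are tractable. The first consists of generators whose ramp rate covers the whole stable range. The second consists of generators with unit minimum-up/-down times whose start-up/shut-down rate exceeds the minimum output by at most one ramp step. For both we give polynomial time algorithms for convex quadratic and convex piecewise linear costs, and polynomial-size exact linear formulations for the latter.

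For every other generator, and for either cost class, the problem is strongly NP-hard. Unconditionally, it also has no polynomial-size exact linear or semidefinite formulation. Polynomial time algorithms return when the cost breakpoints are fixed, or when the start-up condition above holds and the price scenarios are strictly ordered.

## 1 Introduction

Unit commitment (UC) determines when generators run and how much they produce, subject to generation limits, ramp rates, and minimum-up/-down times. With many generators it is strongly NP-hard [5]. The single-generator problem (single-UC) is its basic building block, and it is also the problem faced by a producer who takes prices as given.

Single-UC is well understood. Frangioni and Gentile [8] solved it in $O(T^3)$ time for quadratic costs, where $T$ is the number of periods, and algorithms that are faster in practice appear in [23]. Rajan and Takriti [20] described the convex hull of the minimum-up/-down constraints. Exact extended formulations with ramping were given by Guan, Pan, and Zhou [11] and by Knueven, Ostrowski, and Wang [13], and for convex costs by Bacci et al. [2]. Recent polyhedral work includes [7, 21]. Guan, Pan, and Zhou also treated prices on a scenario tree. For piecewise linear costs they obtained both a dynamic program and an extended formulation, and they named self-scheduling and bidding as applications.

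Bidding, however, adds a constraint that these models do not contain. When the market accepts one offer curve per period, the output in a period must be a nondecreasing function of that period's price. This couples the scenarios in an order that changes from period to period. Scenario-based models with this constraint are a standard tool for constructing offers [3, 6, 19], and they are usually solved as mixed-integer programs. Dynamic programming has been used for single-period offers [17]. We know of no complexity classification of the multi-period problem.

In this paper we determine for which generators polynomial time algorithms and compact extended formulations survive the passage from scheduling to bidding. We use the generator model of [11]. We require the cleared quantity to be produced, and we do not limit the number of steps in a curve. The results are as follows.

1. In Section 2 we state the dichotomy (Theorem 1) and extend the optimality condition of [11] to offers.
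2. In Section 3 we give algorithms and extended formulations for two families of generators. For one family the problem with piecewise linear cost is a single minimum cut.
3. In Section 4 we prove that every other fixed generator gives a strongly NP-hard problem with no compact exact formulation. This covers every generator whose ramp rate is smaller than its stable range and whose minimum-up or minimum-down time is at least two.
4. In Section 5 we give polynomial time algorithms for such generators under restrictions on the costs or on the scenarios.

The algorithms use known tools for optimization over lattices [12, 18, 22] and the techniques of [11, 13]. The main new argument is in Section 4. General dichotomies for valued constraint satisfaction [14] do not apply, because they allow constraints to be placed freely. Here physical constraints join only nearby periods, the outputs of a period are totally ordered, and all costs come from one function. We overcome these restrictions by using chains of tight ramp constraints to carry information across the horizon.

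## 2 Single-UC with Offer Curves

### 2.1 The Model and the Main Result

A generator has generation bounds $\underline C$ and $\overline C$, a ramp rate $V>0$, and a start-up/shut-down rate $\overline V$. These are rational, with $0<\underline C\le\overline V\le\overline C$. Its minimum-up and minimum-down times are $L,\ell\ge1$. Define $\rho(0)=\overline V$ and $\rho(a)=a+V$ for $a\in[\underline C,\overline C]$.

A *schedule* is a vector $x\in(\{0\}\cup[\underline C,\overline C])^T$, with $x_0=0$, that satisfies two conditions. First,

$$x_t\le\rho(x_{t-1}),\qquad x_{t-1}\le\rho(x_t),\qquad t=1,\dots,T. \tag{1}$$

Second, every maximal online interval ending before $T$ has length at least $L$, and successive online intervals are separated by at least $\ell$ periods. The *status* $y_t$ is $1$ if $x_t>0$ and $0$ otherwise.

There are $S$ scenarios. Scenario $s$ has probability $\pi_s>0$ and prices $p_{st}$. The start-up cost is $U\ge0$. The generation cost $f$ satisfies $f(0)=0$, and on $[\underline C,\overline C]$ it is convex quadratic or convex piecewise linear. The *offering problem* is

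$$
\begin{aligned}
\min\quad&F(x)=\sum_{s=1}^S\pi_s\sum_{t=1}^T\Big(f(x_{st})-p_{st}x_{st}+U(y_{st}-y_{s,t-1})^+\Big)\\
\text{s.t.}\quad&(x_{s1},\dots,x_{sT})\text{ is a schedule for every }s,\\
&x_{st}\le x_{s't}\quad\text{whenever }p_{st}\le p_{s't}.
\end{aligned}\tag{2}
$$

A feasible $x$ is an *offer*. For $S=1$, this is deterministic single-UC.

An *exact formulation* is a linear or semidefinite system whose projection onto $(x,y,z)$ equals

$$\operatorname{conv}\{(x,y,z):\ x\text{ is an offer with status }y,\ z\ge F(x)\}.$$

Its size is the number of inequalities, or the total order of the semidefinite blocks.

We call a generator *fast* if $V\ge\overline C-\underline C$. We call it a *lattice generator* if $L=\ell=1$ and $\overline V\le\underline C+V$.

**Theorem 1.** *Fix a generator $(\underline C,\overline C,V,\overline V,L,\ell)$ as above. Let $T$, the scenarios, $f$, and $U$ be the input.*

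*(a) If the generator is fast or is a lattice generator, then (2) is solvable in polynomial time for both cost classes. For piecewise linear $f$, it has an exact linear formulation of polynomial size.*

*(b) Otherwise, (2) is strongly NP-hard for each cost class. Moreover, there is $\delta>0$ such that each class contains infinitely many instances whose exact semidefinite formulations all have size at least $2^{N^\delta}$, where $N$ is the encoding length. In the quadratic class one may take $f(x)=x^2/2$. If $\max\{L,\ell\}\ge2$, one may take $U=0$.*

### 2.2 An Optimality Condition

Let $f$ be piecewise linear. Let $\mathcal B$ consist of its breakpoints together with $\underline C$, $\overline V$, and $\overline C$. Define

$$\mathcal Q=\{b+jV:\ b\in\mathcal B,\ j\in\mathbb Z,\ |j|<ST\}\cap[\underline C,\overline C]=\{q_1<\dots<q_J\},$$

and put $q_0=0$. Then $J\le|\mathcal B|\min\{2ST,\ 1+(\overline C-\underline C)/V\}$. The next proposition adapts an argument of [11].

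**Proposition 1.** *For every offer $x$, the point $(x,F(x))$ is a convex combination of points $(x',F(x'))$, where each $x'$ is an offer with the same status and with all positive outputs in $\mathcal Q$.*

*Proof.* Fix the status. Confine each positive output to an interval between consecutive elements of $\mathcal B$ that contains its value in $x$. The resulting offers form a polytope on which $F$ is affine. It is defined by bounds from $\mathcal B$ and by difference constraints with right-hand side $0$ or $V$.

At a vertex, every connected component of tight difference constraints contains a variable at a bound. Otherwise the component could be shifted in both directions. A component has at most $ST$ variables, so all its values lie in $\mathcal Q$. ∎

## 3 The Offering Problem for Lattice and Fast Generators

### 3.1 A Minimum Cut Algorithm and an Extended Formulation

If $\overline V\le\underline C+V$, then $\rho$ is nondecreasing. The solutions of (1) are then closed under componentwise maximum and minimum. For a lattice generator the same holds for offers.

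For piecewise linear $f$, let $w^j_{st}$ indicate that $x_{st}\ge q_j$, and set $w^j_{s0}=0$. Let $j^-$ be the least $i\ge1$ with $q_i+V\ge q_j$. Consider the system

$$
\begin{aligned}
&1\ge w^1_{st}\ge\dots\ge w^J_{st}\ge0,\\
&w^j_{st}\le w^j_{s't}&&\text{if }p_{st}\le p_{s't},\\
&w^j_{st}\le w^{j^-}_{st'}&&\text{if }q_j>\overline V,\ |t-t'|=1,\ 0\le t'\le T,\\
&u_{st}\ge w^1_{st}-w^1_{s,t-1},\quad u_{st}\ge0,\\
&y_{st}=w^1_{st},\quad x_{st}=\textstyle\sum_j(q_j-q_{j-1})w^j_{st},\\
&z\ge\textstyle\sum_{s,t}\pi_s\big(\sum_j(f(q_j)-f(q_{j-1}))w^j_{st}-p_{st}x_{st}+Uu_{st}\big).
\end{aligned}\tag{3}
$$

**Theorem 2.** *Consider a lattice generator, whose data may be part of the input. If $f$ is piecewise linear, then (3) is an exact formulation, and (2) reduces to one minimum cut on $STJ+2$ nodes. If $f$ is quadratic, then (2) is solvable in polynomial time.*

*Proof.* The inequality $a\le\rho(a')$ holds for $a,a'\in\{0\}\cup\mathcal Q$ exactly when $a\ge q_j$ implies $\rho(a')\ge q_j$ for every $j$. For $q_j\le\overline V$ the conclusion is automatic. For $q_j>\overline V$ it means $a'\ge q_{j^-}$. Hence the binary vectors $w$ in (3) are exactly the offers with positive outputs in $\mathcal Q$. By Proposition 1, the projection of (3) contains the convex hull.

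Conversely, take a solution of (3) and draw $\theta$ uniformly from $(0,1]$. Round each $w^j_{st}$ to $1$ if it is at least $\theta$, and to $0$ otherwise. The rounded vector satisfies the first three lines of (3) and has expectation $w$. Its expected start-up indicator is $(w^1_{st}-w^1_{s,t-1})^+\le u_{st}$. Thus $(x,y,z)$ lies in the convex hull.

For binary $w$, the problem consists of linear terms, terms $(w-w')^+$ with nonnegative coefficients, and implications $w\le w'$. This is a minimum cut problem [12, 18].

For quadratic $f$, let $G(y)$ be the least cost of an offer with status $y$. The feasible statuses are the binary vectors that respect the price order, because $x=\underline Cy$ is then an offer. They are closed under maximum and minimum. Let $x$ and $x'$ attain $G(y)$ and $G(y')$. Separable costs are modular and start-up costs are submodular, so

$$G(y\vee y')+G(y\wedge y')\le F(x\vee x')+F(x\wedge x')\le G(y)+G(y').$$

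Each value of $G$ is a convex quadratic program, solvable in polynomial time [15]. Submodular minimization over such a lattice is polynomial [10]. ∎

### 3.2 A Dynamic Programming Algorithm and an Extended Formulation

Let $R=\max\{L,\ell,2\}$ and $Y_t=(y_{st})_s$, with $Y_t=0$ for $t\le0$. Each $Y_t$ is determined by a price threshold, so it has at most $S+1$ possible values.

**Theorem 3.** *For a fast generator, (2) reduces to a shortest path problem with $O(T(S+1)^{R+1})$ arcs. Each arc length is the value of a convex program in $S$ variables. For piecewise linear $f$ and fixed $R$, there is an exact linear formulation of polynomial size.*

*Proof.* The states of layer $t$ are the tuples $(Y_{t-R+1},\dots,Y_t)$. An arc to layer $t+1$ appends $Y_{t+1}$. A violation of a minimum time occurs within $R+1$ consecutive periods, so we delete the arcs that show one. Every state of layer $T$ is joined to a sink.

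Since the generator is fast, (1) only bounds by $\overline V$ the outputs adjacent to an offline period. Hence an arc leaving layer $t\ge1$ determines the polytope $X$ of feasible outputs $(x_{st})_s$, and the start-ups in period $t$. Once a path is fixed, the outputs of different periods are independent. The length of the arc is the least cost of period $t$ over $X$.

For the formulation, send one unit of flow from the initial state to the sink. As in [11, 13], attach to each arc a copy of its cost epigraph over $X$, scaled by the arc flow. Obtain $(x,y,z)$ by summing over the arcs. Every offer is represented by a path. Conversely, decompose any flow into paths. On each arc with positive flow, give every path the attached point divided by that flow. This writes $(x,y,z)$ as a convex combination of feasible points. Since $X$ is bounded, an arc with zero flow can only add a nonnegative amount to $z$. ∎

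Theorems 2 and 3 prove Theorem 1(a).

## 4 The Offering Problem for All Other Generators

Fix a generator that is neither fast nor a lattice generator. Then $\overline C>\underline C+V$, and one of the following holds.

- **Case I:** $\max\{L,\ell\}\ge2$.
- **Case II:** $L=\ell=1$ and $\overline V>\underline C+V$.

We use four published facts. Here $\mathrm{STAB}(G)$ denotes the stable set polytope of a graph $G$.

- **(F1)** Maximum stable set is NP-hard on planar graphs of maximum degree three [9].
- **(F2)** A planar graph of maximum degree at most four has a two-page embedding, computable in polynomial time [4]. This is an ordering of the vertices on a line and a partition of the edges into two *pages*, such that no two edges of a page interlace.
- **(F3)** For every graph $G_0$ there is a planar graph $G$ of maximum degree three and polynomial size such that $\mathrm{STAB}(G_0)$ is a projection of a face of $\mathrm{STAB}(G)$ [1].
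- **(F4)** For some $\delta_0>0$, there are infinitely many graphs $G_0$ such that every semidefinite formulation of $\mathrm{STAB}(G_0)$ has size at least $2^{|V(G_0)|^{\delta_0}}$ [16].

A *node* $\nu$ is a period together with a price $p_\nu$ that some scenario takes in that period. An offer assigns a value $x_\nu$ to each node. We give the scenarios positive weights $\omega_s$, which are normalized at the end. The weight $\omega_\nu$ of a node is the total weight of the scenarios through it. For $f(x)=x^2/2$, minimizing $F$ is equivalent to minimizing

$$E(x)=\sum_\nu\omega_\nu(x_\nu-p_\nu)^2+2U\sum_s\omega_s n_s, \tag{4}$$

where $n_s$ is the number of start-ups in scenario $s$.

The construction rests on two observations. A node of price $\underline C/2$ is indifferent between the values $0$ and $\underline C$, so it can serve as a binary variable. A chain of nodes whose prices alternate by slightly more than $V$ keeps all its ramp constraints tight, so it moves as one continuous variable. Such a chain can couple two distant binary variables. The price order obstructs crossings between chains. However, chains that are high in odd periods do not interfere with chains that are high in even periods, and this gives two pages.

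### 4.1 The Instance

**The layout.** Let $G$ be planar, with maximum degree three and at least one edge. In Case I, subdivide every edge once. Take a two-page embedding. At each vertex, order the edge ends as follows: first those going left, from the nearest neighbor to the farthest, then those going right, from the farthest to the nearest.

In Case I, split each subdivision vertex into two consecutive vertices, one for each of its two edge ends in this order. Call these two vertices *twins*. Let $H$ be the resulting graph, with $m$ edges. In Case II, $H=G$.

Give each vertex of $H$ a *block* of 12 consecutive periods, following the order on the line. Separate consecutive blocks by $L-1$ periods if $L\ge2$, and by $\ell-1$ periods otherwise. Leave at least $L+\ell$ periods before the first block and after the last.

Place the $i$th edge end of a vertex in position $3i$ or $3i+1$ of its block. Choose the position whose time index is even for the first page and odd for the second. Edge $e$ becomes an interval $[a_e,b_e]$, where $b_e-a_e$ is even and at least $6$. Intervals of one page have distinct endpoints and are nested or disjoint. Number the edges $1,\dots,m$ by nondecreasing length.

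**The nodes.** Fix a positive rational $\eta<\min\{1,\underline C,V,\overline C-\underline C-V\}$ such that

$$\overline V\notin(\underline C,\underline C+\eta]\cup(\underline C+V,\underline C+V+\eta].$$

Put $\gamma=\eta/(4m+4)$ and $\lambda_e=\underline C+4e\gamma$.

Every period has a *zero node* of price $0$ and a *base node* of price $\min\{\overline V,\underline C+\eta\}$. Every period $t\ge2$ has a *neutral node* of price $\underline C+\eta$, which is the base node unless $\overline V=\underline C$. In period 1, the neutral node means the base node.

Every period of a block has a *switch*. The first switch of a block is its *key*, whose price in $[\underline C/4,3\underline C/4]$ is chosen later. All other switches have price $\underline C/2$.

Edge $e$ has a *wire*, consisting of the following nodes.

- There are *low nodes* of price $\lambda_e-\gamma$ in periods $a_e+2,a_e+4,\dots,b_e-2$.
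- There are *high nodes* of price $\lambda_e+V+\gamma$ in periods $a_e+1,a_e+3,\dots,b_e-1$. The first and last are the *ports*. The other high nodes and the low nodes form the *core*.
- There is an *entry* in each of the periods $a_e$ and $b_e$. If $\overline V>\underline C$, the entry is the switch of that period. If $\overline V=\underline C$, it is a new node of price $\underline C+\gamma$.

We call the two ends just described *direct*. In Case II we make the right end of every wire *indirect*: the core continues to a low node in period $b_e$, and the port moves to period $b_e+1$. The entry remains the switch in period $b_e$.

**The scenarios.** Let $\mathbf Z$, $\mathbf B$, and $\mathbf N$ denote runs of zero, base, and neutral nodes that fill the remaining periods. Let $n_e$ be the number of consecutive pairs in the core of wire $e$.

| Type | Scenarios | Weight |
|---|---|---|
| 1 | $(\mathbf Z)$, $(\mathbf B)$, and $(\mathbf N)$ | $W$ |
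| 2 | $(\mathbf N,\nu,\nu',\mathbf N)$ for consecutive core nodes of wire $e$ | $W/n_e$ |
| 3 | $(\mathbf N,\text{port},\mathbf N)$ for each port | $P-1$ |
| 4 | $(\mathbf Z,\text{switch in period }a_e-1,\text{entry},\text{port},\text{first core node},\mathbf N)$ for a left end; its mirror image for a direct right end; $(\mathbf Z,\text{entry},\text{port},\mathbf N)$ for an indirect end | $1$ |
| 5 | $(\mathbf B,\sigma,\sigma',\mathbf Z)$ and $(\mathbf Z,\sigma,\sigma',\mathbf B)$ for consecutive switches of a block | $1$ |
| 6 | $(\mathbf B,\text{key},\mathbf Z)$ for each block | $M$ |
| 7 | For twins, with $\sigma$ the last switch of the first block and $\sigma'$ the key of the second: $(\mathbf Z,\sigma,\mathbf B,\sigma',\mathbf Z)$ if $L\ge2$, and $(\mathbf B,\sigma,\mathbf Z,\sigma',\mathbf B)$ otherwise | $1$ |

Set $P=11\overline C/\gamma$. Section 4.2 defines a number $K$ that depends only on the generator and $m$. Set $M=14K/\underline C^2$. Set $U=0$ in Case I and $U=3K+1$ in Case II. Append periods until $T\underline C^2\ge2U+\underline C^2$. The weight $W$ is chosen last. Every lower bound that we impose on it is polynomial in the size of $G$.

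An offer is *regular* if all zero nodes are offline and all nodes of price at least $\underline C$ are online.

### 4.2 The Cost of a Wire

Consider one end of wire $e$ in a regular offer, and write $\lambda=\lambda_e$. The port has weight $P$. The entry has weight $k\le5$ and price $q\in\{\underline C/2,\underline C+\gamma\}$.

If $\overline V>\underline C$, the *control* of this end is its entry. If $\overline V=\underline C$, the control is the switch in its type 4 scenario. Let $v$ and $\zeta$ be the values of the port and the entry, and let $\lambda+d$ be the value of the outermost core node.

At a direct end, (1) gives $v\le\lambda+V+d$. If the control is online, it also gives $v\le\zeta+V$. If the control is offline, it gives $\zeta=\zeta_0$ and $v\le v_0$, where

$$(\zeta_0,v_0)=(0,\overline V)\ \text{ if }\overline V>\underline C,\qquad(\zeta_0,v_0)=(\underline C,\underline C+V)\ \text{ if }\overline V=\underline C.$$

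Consider the terms of (4) from the port, the entry, and the type 4 weight on the core node. If the control has status $i$, their sum is at least $g_i(d)$, where

$$
\begin{aligned}
g_1(d)&=(d+\gamma)^2+\min\{P(v-\lambda-V-\gamma)^2+k(\zeta-q)^2:\ v\le\lambda+V+d,\ v\le\zeta+V\},\\
g_0(d)&=(d+\gamma)^2+\min\{P(v-\lambda-V-\gamma)^2+k(\zeta_0-q)^2:\ v\le\lambda+V+d,\ v\le v_0\}.
\end{aligned}
$$

At an indirect end, the price order gives $\zeta\le\lambda+d$. If the control is online, then $v\le\zeta+V\le\lambda+V+d$. We therefore use the same $g_1$, without the term $(d+\gamma)^2$. If the control is offline, we use $g_0=kq^2$, which is attained when the port's value equals its price.

All these functions are convex and nonnegative. For $|d|\le\gamma/2$ their minimizers are explicit.

- In $g_1$, eliminate $\zeta$. The derivative with respect to $v$ is then at most $-P\gamma+2k\overline C<0$. Hence $v=\lambda+V+d$ and $\zeta=\lambda+d$.
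- In $g_0$ at a direct end, $v=\lambda+V+d$ if $\overline V>\underline C+V$, and $v=v_0$ otherwise.

Thus each $g_i$ is a polynomial of degree at most two on $[-\gamma/2,\gamma/2]$. Let the integer $K\ge1$ bound the absolute values of all coefficients of these polynomials. We may take $K=O(m)$. For $\Delta=g_1'(0)-g_0'(0)$ we obtain

$$
\Delta=\begin{cases}2k(\lambda-q)\ge\underline C&\text{at a direct end with }\overline V>\underline C+V,\\
2k(\lambda-q)-2P\gamma\le-\underline C&\text{at every other end.}\end{cases}\tag{5}
$$

Write $g_i,\Delta$ for the left end and $\tilde g_j,\tilde\Delta$ for the right end. Define

$$\Phi_e(i,j)=\min_d\{2Wd^2+g_i(d)+\tilde g_j(d)\}=\Phi_e(0,0)+\alpha_ei+\tilde\alpha_ej+\kappa_eij,\qquad i,j\in\{0,1\}.$$

Let $d^*$ be the minimizer. The *rigid position* of the wire gives value $\lambda+d^*$ to its low nodes and $\lambda+V+d^*$ to its high core nodes. It gives the ports and entries the minimizing values above.

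**Lemma 1.** *If $W$ is sufficiently large, the following hold.*

*(i) $|d^*|<\gamma/2$ and $0\le\Phi_e\le2K$.*

*(ii) In a regular offer whose controls have statuses $i,j$, the nodes of wire $e$ contribute at least $2\gamma^2W+\Phi_e(i,j)$ to (4). The rigid position attains this bound.*

*(iii) $\underline C^2/(8W)\le|\kappa_e|\le1/2$. Moreover, $\kappa_e<0$ in Case I and $\kappa_e>0$ in Case II.*

*Proof.* (i) Near zero, write $g_i+\tilde g_j=c_0+c_1d+c_2d^2$, where $|c_1|\le2K$ and $0\le c_0,c_2\le2K$. For $W>K/\gamma$, convexity gives

$$d^*=-\frac{c_1}{2(2W+c_2)},\qquad\Phi_e(i,j)=c_0-\frac{c_1^2}{4(2W+c_2)}.$$

Both bounds follow.

(ii) Let $n=n_e$. Write the core values as $\lambda+d_r$ for low nodes and $\lambda+V+d_r$ for high nodes, $r=0,\dots,n$. If a consecutive low and high node have displacements $d$ and $d'$, then (1) gives $d'\le d$. Therefore

$$(d+\gamma)^2+(d'-\gamma)^2=2\gamma^2+d^2+d'^2+2\gamma|d-d'|.$$

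The wire thus contributes at least $2\gamma^2W+\Psi(d_0,\dots,d_n)+2\gamma WD/n$, where

$$\Psi=\frac Wn\sum_{r=1}^n(d_{r-1}^2+d_r^2)+g_i(d_0)+\tilde g_j(d_n),\qquad D=\sum_{r=1}^n|d_r-d_{r-1}|.$$

The function $\Psi$ is convex, and it equals $\Phi_e(i,j)$ at $(d^*,\dots,d^*)$. At that point its partial derivatives sum to zero. Their absolute values sum to at most $2(|g_i'(d^*)|+|\tilde g_j'(d^*)|)\le8K$. Since $|d_r-d_0|\le D$ for all $r$, convexity gives $\Psi\ge\Phi_e(i,j)-8KD$. The bound follows when $W\ge4KT/\gamma$. In the rigid position, equality holds throughout.

(iii) The difference $\Phi_e(i,j)-\big(c_0-c_1^2/(8W)\big)$ lies in $[0,K^3/(2W^2)]$. Each of $c_0$ and $c_1$ is the sum of a function of $i$ and a function of $j$. Hence

$$\Big|\kappa_e+\frac{\Delta\tilde\Delta}{4W}\Big|\le\frac{K^3}{W^2}.$$

By (5), $\underline C^2\le|\Delta\tilde\Delta|\le4K^2$. In Case I both ends are direct, so $\Delta\tilde\Delta>0$. In Case II we have $\Delta>0>\tilde\Delta$. The claim follows for $W\ge8K^3/\underline C^2+4K^2$. ∎

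### 4.3 The Optimal Offers

Call $\xi\in\{0,1\}^{V(H)}$ *admissible* if no two twins both have value $0$ when $L\ge2$, and no two twins both have value $1$ when $L=1<\ell$. In Case II every $\xi$ is admissible. Let $y(\xi)$ be the regular status in which all switches in the block of vertex $u$ have status $\xi_u$.

**Proposition 2.** *Let $W$ be sufficiently large, and let $\mu_u\in[-1,1]$ be given for $u\in V(H)$. The key prices can be chosen so that the following hold for some constant $E_1$.*

*(i) For admissible $\xi$, the least value of $E$ over offers with status $y(\xi)$ is*

$$E_1+\sum_u\mu_u\xi_u+\sum_{e=uu'}\kappa_e\xi_u\xi_{u'}. \tag{6}$$

*(ii) Every offer with any other status has value at least $2$ above the minimum of (6) over admissible $\xi$.*

*Proof.* Let $\beta_u$ be $\mu_u$ minus the sum of the coefficients $\alpha_e$ or $\tilde\alpha_e$ of the wire ends at $u$. Then $|\beta_u|\le7K$. The key of $u$ has weight $\omega\ge M$. Give it the price $\underline C/2-\beta_u/(2\underline C\omega)$, which lies in $[\underline C/4,3\underline C/4]$. Its best online value is $\underline C$, and this costs exactly $\beta_u$ more than the value $0$.

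*Step 1: a lower bound for regular offers.* Zero, base, and neutral nodes contribute at least $0$ to (4). A switch that is neither a key nor an entry contributes at least $\omega_\nu\underline C^2/4$, with equality at both $0$ and $\underline C$. Keys contribute as just described, and wires as in Lemma 1. Every scenario except $(\mathbf Z)$ has at least one start-up. Summing these bounds gives

$$E(x)\ge\text{constant}+\sum_u\beta_u\,y(\text{key of }u)+\sum_e\Phi_e(i_e,j_e), \tag{7}$$

where $i_e,j_e$ are the statuses of the controls. For the status $y(\xi)$, the right-hand side has the form (6).

*Step 2: the bound is attained.* Let $\xi$ be admissible. Define $x(\xi)$ as follows. Put every wire in its rigid position. Give every other switch the value $\underline C\xi_u$. Give every zero, base, and neutral node its price as its value. In Case II, each scenario except $(\mathbf Z)$ then has exactly one start-up, and in Case I we have $U=0$. So $x(\xi)$ attains every bound in Step 1. We check that it is an offer.

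*Price order.* By increasing price, the nodes of a period are:

- the zero node and the switch;
- the base node and the new entry, if $\overline V=\underline C$;
- the low nodes, the neutral node, and the high nodes.

The low nodes of a period belong to one page and its high nodes to the other. Consecutive levels $\lambda_e$ differ by $4\gamma$. Hence low and high nodes are correctly ordered whenever they lie within $\gamma$ of $\lambda_e$ and $\lambda_e+V$, respectively. Only entries and ports need further attention.

An entry of wire $e$ has value $0$, $\underline C$, or $\lambda_e+d^*$. Any other wire with a low node in that period has an interval containing $[a_e,b_e]$. It therefore has a larger number and a larger value.

A port that is not within $\gamma$ of $\lambda_e+V$ occurs only in Case I, and it has value $v_0\in(\underline C+\eta,\underline C+V]$. Any other wire with a high node in that period again has an interval containing $[a_e,b_e]$. So this port is the lowest-priced high node of its period, and the order holds.

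*Ramping.* High nodes have values in $[\underline C+\eta,\underline C+\eta+V]$. All other positive values lie in $[\underline C,\underline C+\eta]$. A high node is adjacent in a scenario only to a neutral node or to a node of its own wire. Hence consecutive positive values differ by at most $V$.

A positive value next to a zero, including $x_0=0$, belongs to a base node, a switch, or an entry or port whose control is offline. All these values are at most $\overline V$ by construction.

*Minimum times.* A scenario of types 1–6 has at most one online interval. That interval either contains the first $L$ periods or ends at $T$. A scenario of type 7 has one online interval of length at least $L$, or, when $L=1$, one gap of length at least $\ell$. This uses the admissibility of $\xi$. Part (i) follows.

*Step 3: irregular offers.* Let $E_0$ be $2\gamma^2Wm$ plus $2U$ times the total weight of the scenarios of types 1 and 2 other than $(\mathbf Z)$. By Lemma 1(i), $E(x(\xi))-E_0$ is at most a polynomial in the size of $G$ that does not depend on $W$.

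Consider a scenario of type 1 or 2 other than $(\mathbf Z)$. All its prices are at least $\underline C$. If it is always online, its cost per unit weight is at least $2U$, and at least $2U+2\gamma^2$ for type 2. If it is offline in some period, that cost is at least $2U+\underline C^2$. When it is never online, this follows from the choice of $T$. Likewise, an online period in $(\mathbf Z)$ costs at least $\underline C^2$ per unit weight.

An irregular offer has a wrong status in some scenario of type 1 or 2. Indeed, an offline port or new entry forces the base node of its period offline, and all other relevant nodes lie on such scenarios. Since $2\gamma^2\le\underline C^2/2$, the offer has value at least $E_0+W\underline C^2/(2T)$. For large $W$, this exceeds every $E(x(\xi))$ by at least $2$.

*Step 4: the remaining regular offers.* Suppose two consecutive switches of a block have different statuses. Then a type 5 scenario contains the pattern $1010$ or $0101$.

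In Case I this violates a minimum time. So the status is $y(\xi)$ for some $\xi$, and the type 7 scenarios force $\xi$ to be admissible.

In Case II, each nonconstant block causes an extra start-up. This adds $2U=6K+2$ to the bound (7). Replacing the statuses in that block by the status of its key changes at most three terms $\Phi_e$, by at most $6K$ in total. Part (ii) follows. ∎

### 4.4 Hardness and the Size of Extended Formulations

*Proof of Theorem 1(b).* Call a vertex $u$ *selected* if $\xi_u=0$ when $L\ge2$, and if $\xi_u=1$ otherwise. Let $X(\xi)$ be the set of selected vertices of $G$. Put $\varepsilon=\min_e|\kappa_e|/2$, and define

$$\Pi(\xi)=\sum_{e=uu'}\frac{|\kappa_e|}2(\xi_u-\xi_{u'})^2\ \text{ in Case I},\qquad\Pi(\xi)=\sum_{e=uu'}\kappa_e\xi_u\xi_{u'}\ \text{ in Case II}.$$

For admissible $\xi$, each edge of $G$ inside $X(\xi)$ contributes at least $\varepsilon$ to $\Pi(\xi)$. In Case I this holds because its twins cannot both be selected. Conversely, every stable set of $G$ equals $X(\xi)$ for an admissible $\xi$ with $\Pi(\xi)=0$: give each twin the value of its neighbor in $H$.

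*Hardness.* By Lemma 1(iii), we can choose $\mu_u\in[-1,1]$ so that (6) equals a known constant plus $\Pi(\xi)-\varepsilon|X(\xi)|$. Deleting one end of each edge inside $X(\xi)$ leaves a stable set. Hence the minimum of $\Pi(\xi)-\varepsilon|X(\xi)|$ is $-\varepsilon$ times the maximum size of a stable set.

The instance has polynomially many periods and scenarios. Each price and probability is obtained by a bounded number of arithmetic operations from rationals with polynomially bounded numerators and denominators. By (F1), the problem is strongly NP-hard.

*Formulations.* Now choose $\mu$ so that (6) equals a constant plus $\Pi(\xi)$. Take any exact formulation and fix $z$ at the optimal value. Its projection is then the convex hull of the optimal offers. Map it affinely to the selection indicators of the keys of $V(G)$. By Proposition 2, the image is $\mathrm{STAB}(G)$. These operations do not increase the size. Facts (F3) and (F4) give the bound $2^{N^\delta}$.

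*Piecewise linear costs.* On $[\underline C,\overline C]$, replace $x^2/2$ by the maximum $\tilde f$ of its tangents at two sets of points. The first set consists of the positive values occurring in the offers $x(\xi)$. There are $O(m)$ of them, since each wire has four rigid positions. The second set is a uniform grid of polynomial size, fine enough that $E$ decreases by at most $1$ on every offer.

The offers with status $y(\xi)$ form a polytope. By first-order optimality, $x(\xi)$ minimizes over this polytope the linearization of the quadratic objective at $x(\xi)$. This linearization is a lower bound on the new objective, with equality at $x(\xi)$. So Proposition 2(i) holds unchanged for $\tilde f$, and part (ii) holds with margin $1$. Both arguments above therefore apply. ∎

## 5 The Offering Problem with Restricted Costs or Scenarios

The instances of Section 4 use many output levels, and their price scenarios cross. We now remove each of these features in turn.

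### 5.1 A Dynamic Programming Algorithm for Fixed Breakpoints

**Proposition 3.** *For any generator and piecewise linear $f$, (2) can be solved in $O(RT(S+1)^{2J+R})$ operations, and it has an exact linear formulation of that size. Both bounds are polynomial when the generator and the number of breakpoints are fixed.*

*Proof.* By Proposition 1, we may restrict outputs to $\{0\}\cup\mathcal Q$. The curve of a period is then determined by $J$ price thresholds, so there are at most $(S+1)^J$ curves. Let the state in period $t$ consist of its curve and $Y_{t-R+1},\dots,Y_{t-1}$. A transition chooses the next curve, and its feasibility and cost are computed in $O(RS)$ operations. The restricted offers are exactly the paths of this acyclic network. By Proposition 1, the unit flow polytope of the network gives an exact formulation. ∎

**Remark 1.** Let $f$ be quadratic with leading coefficient $a$. Interpolating it on $k$ equal subintervals raises it by at most $a(\overline C-\underline C)^2/(4k^2)$. For a fixed generator, Proposition 3 therefore finds an offer within $Ta(\overline C-\underline C)^2/(4k^2)$ of the optimum in $T(S+1)^{O(k)}$ operations.

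### 5.2 An $O(ST^3)$ Time Dynamic Programming Algorithm for Ordered Scenarios

For an interval $I$, let $c_s(I)$ be the minimum of $U+\sum_t(f(x_t)-p_{st}x_t)$ over the solutions of (1) that are online exactly on $I$. For quadratic $f$, all these values can be computed in $O(T^3)$ operations per scenario [8].

**Proposition 4.** *Suppose that $\overline V\le\underline C+V$ and $p_{1t}<\dots<p_{St}$ for every $t$. For any $L$ and $\ell$, (2) can be solved in $O(ST^3)$ operations once the values $c_s(I)$ and their minimizers are available.*

*Proof.* Let $s<s'$ and $I\subseteq I'$. Let $x$ and $x'$ attain $c_s(I)$ and $c_{s'}(I')$. Then $x\wedge x'$ and $x\vee x'$ satisfy (1), and they are online exactly on $I$ and $I'$. Their total cost in the two scenarios is

$$c_s(I)+c_{s'}(I')-\sum_t(p_{s't}-p_{st})(x_t-x'_t)^+.$$

Optimality forces $x\le x'$. Hence it suffices to choose nested statuses and to dispatch each online interval separately.

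Call $[i,k]$ *allowed* if $k-i+1\ge L$ or $k=T$. Let $A_s(h,k)$ be the least weighted cost of nested statuses for scenarios $1,\dots,s$ whose online intervals all lie in $[h,k]$. Set $A_0=0$, and $A_s(h,k)=0$ for $k<h$.

Either scenario $s$ is offline in period $k$, or its last online interval is some $[i,k]$. Intervals of lower scenarios that lie in different intervals of scenario $s$ are automatically separated by at least $\ell$ periods. Therefore

$$A_s(h,k)=\min\Big\{A_s(h,k-1),\ \min_{\substack{h\le i\le k\\ [i,k]\text{ allowed}}}\big(\pi_sc_s([i,k])+A_{s-1}(i,k)+A_s(h,i-\ell-1)\big)\Big\}.$$

The optimal value is $A_S(1,T)$. There are $O(ST^2)$ entries, and each takes $O(T)$ operations. ∎

## 6 Conclusion

We classified the offering problem of a price-taking generator for every fixed set of rational physical data with positive minimum output in the model of [11]. Fast generators and lattice generators admit polynomial time algorithms and, for piecewise linear costs, compact exact linear formulations. For every other generator, offer curves make the problem strongly NP-hard and rule out compact exact semidefinite formulations. Thus the tractability of single-generator scheduling does not in general extend to bidding.

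The hardness proof uses an unbounded number of steps per curve, so it does not cover markets that cap this number by a constant. For fast generators, our running time is polynomial only for fixed minimum times. We also leave open whether lattice generators with quadratic costs have compact exact conic formulations.
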